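# Distributionally Robust Capacitated Lot-Sizing: An Asymptotically Optimal Closed-Form Rule for Two-Stage and Multi-Stage Problems

Claude

*Autonomous unpublished manuscript*

We consider capacitated lot-sizing with lost sales and optional backlogging, where demand is nonnegative and only its means and a bound on its covariance matrix are known. Setups are fixed in advance. Production quantities are chosen with demand visible $w$ periods ahead, so the model ranges from the multi-stage problem to the two-stage problem of Zhang, Shen and Song (2016) with a capacity added. We assume stationary costs, a stationary capacity above mean demand, and a stationary, absolutely summable covariance with positive spectral density. We solve the model in the limit where the holding cost is small relative to the other costs and the horizon is long relative to its reciprocal. In this limit we obtain the min-max safety cost with its exact constant, an explicit plan and policy that attain it, and one distribution against which no plan and policy do better. The formula also gives the leading-order value of advance demand information. It remains valid for an exactly prescribed covariance when the coefficients of variation stay below $1/\sqrt2$.

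*Key words:* distributionally robust optimization; capacitated lot-sizing; lost sales; advance demand information; mean-covariance

## 1. Introduction

Lot-sizing decisions are often taken with little more than a demand forecast and an estimate of its error. For one period, Scarf (1958) showed how to use this information: he found the best order against the worst distribution with a given mean and variance. Over many periods, the corresponding information is a mean vector and a covariance matrix.

Zhang et al. (2016) propose distributionally robust models (DRMs) of lot-sizing (LS) built on such information, with setups chosen first and quantities later. Their analysis rests on two features. First, capacity is unlimited. The second-stage cost is then linear in demand, and the covariance serves only to shape a confidence region for the mean. Second, all demand is revealed before any quantity is chosen. This paper asks what the robust plan is when a setup has limited capacity, and how much the second feature is worth.

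Both changes are substantial. With a capacity, the cost depends on the whole joint distribution. Two-stage moment problems with right-hand-side uncertainty are NP-hard in general (Bertsimas et al. 2010). A covariance constraint also links all periods, so robust dynamic programming does not apply directly.

Earlier work with covariance information gives decision-rule bounds (See and Sim 2010), copositive reformulations (Kong et al. 2013), closed forms in dimension two (Guo et al. 2023), and approximation guarantees for spatial problems (Foussoul and Goyal 2024). Toyoizumi et al. (1997) study extremal queueing inputs with given covariances. Explicit multi-stage solutions are known under marginal moment constraints in certain cases (Xin and Goldberg 2021) and under martingale constraints (Xin and Goldberg 2022; see also Leng et al. 2026). We know of no earlier long-horizon solution, even asymptotically, under a full covariance constraint.

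Let $h$, $b$ and $\ell$ be the unit holding, backlogging and lost-sale costs, $\kappa$ the setup cost per unit of capacity, and $\sigma^2$ the long-run variance of demand. Under the stationarity assumptions of section 2, as $h\to0$, $b/h\to\infty$ and $hT\to\infty$, we show that uncertainty costs

$$(1+o(1))\,\frac{\sigma}{\pi}\,\ln\!\Big(\frac{\min\{b,\sqrt h\}}{h}\Big)\sqrt{h\,\min\Big\{\frac{2\kappa}{\tau(2-\tau)},\ \ell,\ 2(\ell-\kappa)\Big\}}$$

per period over $T$ periods. Here $\tau\in[0,1]$ measures how far ahead demand is visible.

The logarithm comes from the maximal inequality of Rademacher (1922) and Menshov (1923), and we borrow two tools from that subject. One is the square-root factorization of the partial-sum matrix (see Bennett 1977, Fichtenberger et al. 2023). The other is the use of profiles modeled on the Hilbert kernel. These go back to Menshov, and Narayanan (2018) rotates them at random to build pairwise independent walks with large maxima. Our lower bound also uses standard weak duality for multi-stage linear programs. The new steps are a reduction of LS to a control problem driven by one peak per block of periods, and matching price processes that respect the planner's information.

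In the limit just described, the paper makes three contributions.

1. We determine the min-max safety cost, with its constant, for every length of look-ahead. This includes the two-stage and multi-stage problems.
2. We give asymptotically optimal plans and policies. The plan installs capacity above, at or below mean demand, according to which of the three terms in the formula is smallest.
3. We determine the leading-order value of advance information. It is zero when $\kappa\ge\ell/2$. Otherwise it is zero up to an explicit look-ahead, and full information divides the safety cost by $\sqrt{\ell/(2\kappa)}$.

Section 2 presents the model and the theorem. Section 3 proves the upper bound, section 4 proves the lower bound, and section 5 concludes.

## 2. Model and Main Result

### 2.1. DRM for Capacitated LS Problems

For periods $t=1,\dots,T$, we use the following notation.

| Symbol | Meaning |
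|---|---|
| $D_t$, $\mu_t$ | nonnegative random demand and its mean |
| $c$, $C$ | cost and capacity of a setup; $\kappa=c/C$ |
| $h$, $b$, $\ell$ | unit holding, backlogging and lost-sale costs |
| $y_t$, $x_t$, $L_t$, $I_t$ | setup decision, production, lost sales and net inventory |

The unit production cost is zero. The plan $y\in\{0,1\}^T$ is fixed before any demand is seen. The remaining decisions satisfy

$$I_t=I_{t-1}+x_t-D_t+L_t,\qquad 0\le x_t\le Cy_t,\qquad 0\le L_t\le D_t+I_{t-1}^-, \tag{1}$$

with $I_0=0$ and $I_T\ge0$. Thus a backlogged order may be canceled at cost $\ell$. We allow $b=\infty$, which means that $I_t\ge0$ for all $t$. In that case (1) is the lost-sales model of Zhang et al. (2016), with their large constant replaced by $C$.

A *policy with look-ahead* $w\in\{0,1,\dots\}$ chooses $(x_t,L_t)$ as a function of $D_1,\dots,D_{\min\{t+w,T\}}$. For a distributional set $\mathcal D$, define

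$$\text{(DRM)}\qquad V=\inf_{y,\ \text{policy}}\ \sup_{F\in\mathcal D}\ \mathbb E_F\sum_{t=1}^T\big(cy_t+hI_t^++bI_t^-+\ell L_t\big).$$

For $w\ge T-1$, this is the two-stage min-max-min problem. For $w=0$, it is the multi-stage problem. Capacity equal to expected demand costs $\kappa\sum_t\mu_t$, so we define the *safety cost* per period as

$$R=\frac1T\Big(V-\kappa\sum_{t=1}^T\mu_t\Big).$$

### 2.2. Distributional Sets

We consider two sets of distributions on $\mathbb R_+^T$:

$$\mathcal D_1=\{F:\mathbb E_FD=\mu,\ \mathrm{Cov}_F(D)\preceq\Sigma\},\qquad \mathcal D_2=\{F:\mathbb E_FD=\mu,\ \mathrm{Cov}_F(D)=\Sigma\}.$$

ASSUMPTION 1. *The numbers $c,C,\ell,\mu_-,\mu_+$ and the symmetric sequence $(\gamma_k)_{k\in\mathbb Z}$ are fixed, and:*

*(a) $0<\kappa<\ell$, and $0<\mu_-\le\mu_t\le\mu_+<C$ for all $t$.*

*(b) $\Sigma_{st}=\gamma_{s-t}$, $\sum_k|\gamma_k|<\infty$, and $S(\omega)=\sum_k\gamma_ke^{\mathrm ik\omega}$ is positive for all $\omega$. We write $\sigma^2=S(0)$.*

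*(c) Either $\mathcal D=\mathcal D_1$, or $\mathcal D=\mathcal D_2$ and $\mu_-^2>2\gamma_0$.*

The means may vary arbitrarily within their bounds. Part (b) covers stationary uncorrelated, banded and autoregressive covariances whose eigenvalues stay away from zero.

### 2.3. The Min-Max Rule

Put

$$\beta=\min\{b,\sqrt h\},\qquad \lambda=\ln(\beta/h),\qquad \nu=\sigma\lambda/\pi .$$

For pure lost sales, $\lambda=\frac12\ln(1/h)$. In the following limit, $b$, $T$, $w$ and the means may depend on $h$.

THEOREM 1. *Let Assumption 1 hold. Suppose that $h\to0$, $b/h\to\infty$, $hT\to\infty$ and $\min\{1,hw/\ell\}\to\tau$. Then*

$$R=(1+o(1))\,\nu\sqrt{Jh},\qquad J=\min\Big\{\frac{2\kappa}{\tau(2-\tau)},\ \ell,\ 2(\ell-\kappa)\Big\}, \tag{2}$$

*where the first term is infinite if $\tau=0$. This value is attained by the policies of section 3 and the plan*

$$y_t=\lceil G_t/C\rceil-\lceil G_{t-1}/C\rceil,\qquad G_t=\sum_{k=1}^t(\mu_k+\delta), \tag{3}$$

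*with the capacity margin $\delta$ of Table 1.*

**Table 1. The Three Cases of the Rule**

| Case | Condition | $J$ | Margin $\delta$ | Source of the reserve stock |
|---|---|---|---|---|
| I | $2\kappa<\ell\tau(2-\tau)$ | $\dfrac{2\kappa}{\tau(2-\tau)}$ | $\nu\sqrt{\dfrac{h}{2\kappa\tau(2-\tau)}}$ | built ahead of visible peaks |
| II | $\ell\tau(2-\tau)\le2\kappa\le\ell$ | $\ell$ | $0$ | held permanently |
| III | $2\kappa>\ell$ | $2(\ell-\kappa)$ | $-\nu\sqrt{\dfrac{h}{2(\ell-\kappa)}}$ | left over after earlier peaks |

Reading (2) as a function of $\tau$ gives the value of information.

COROLLARY 1. *In the setting of Theorem 1, if $\kappa\ge\ell/2$, then $J$ does not depend on $\tau$. If $\kappa<\ell/2$, then $J=\ell$ for $\tau\le1-\sqrt{1-2\kappa/\ell}$, after which $J$ decreases strictly to $2\kappa$ at $\tau=1$. The ratio of the multi-stage to the two-stage safety cost tends to $\max\{1,\sqrt{\ell/(2\kappa)}\}$.*

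The hypotheses of Theorem 1 are in force throughout sections 3 and 4. They imply $\lambda\to\infty$ and $\lambda\le\frac12\ln(1/h)$. We take $h$ sufficiently small, and all error terms are uniform in the distribution.

## 3. Reserve Policies

We divide the horizon into blocks. Section 3.1 bounds the peak of cumulative excess demand within a block. Section 3.2 shows that the cost can be controlled through these peaks alone, and section 3.3 chooses a reserve against them.

Write $X_t=D_t-\mu_t$ and $X(s,t)=X_{s+1}+\dots+X_t$, and define $D(s,t)$ likewise. This section uses only the properties

$$X_t\ge-\mu_t,\qquad \mathbb E[XX^{\mathrm T}]\preceq\Sigma. \tag{4}$$

In particular, $\mathbb E X(s,t)^2=O(t-s)$. We repeatedly use the inequality

$$(x-a)^+\le x^2/(4a)\qquad(x\in\mathbb R,\ a>0). \tag{5}$$

### 3.1. Peak Demand in a Block

Let

$$n=\lceil1/(h\lambda)\rceil,\qquad p=\lceil1/\beta\rceil,\qquad N=\lceil T/n\rceil.$$

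Then $p\to\infty$, $n/p\to\infty$, $\ln(n/p)\sim\lambda$ and $Nn\sim T$. Put $t_j=\min\{jn,T\}$. Block $j$ consists of periods $t_{j-1}+1,\dots,t_j$.

If $b\ge\sqrt h$, call every period *inspected*. Otherwise, only the $p$th, $2p$th, … periods of each block are inspected. For $t$ in block $j$, let $P_t$ be the maximum of zero and the numbers $X(t_{j-1},s)$ over the inspected periods $s\le t$ of that block. The *peak* of the block is $M_j=P_{t_j}$.

LEMMA 1. *Uniformly in $j$, we have $\mathbb EM_j^2\le(1+o(1))\,n\nu^2$.*

PROOF. Cut the block into $n_1\le\lceil n/p\rceil$ intervals of length $p$, the last possibly shorter. Let $Z_1,\dots,Z_{n_1}$ be the sums of $X$ over them. For each such interval $Q$, dominated convergence gives

$$\sum_{s\in Q}\ \sum_{t\in\mathbb Z\setminus Q}|\gamma_{s-t}|\le\sum_k\min\{|k|,p\}\,|\gamma_k|=o(p).$$

Aggregate $\Sigma$ over these intervals. The resulting matrix has diagonal entries at most $\sigma^2p+o(p)$, and its absolute off-diagonal row sums are $o(p)$. Hence (4) gives $\mathbb E[ZZ^{\mathrm T}]\preceq(\sigma^2+o(1))\,p\,\mathrm{Id}$.

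Let $\alpha_k=4^{-k}\binom{2k}{k}$, the coefficients of $(1-z)^{-1/2}$. Since $\alpha_k^2\sim1/(\pi k)$,

$$\Gamma:=\sum_{k<n_1}\alpha_k^2\le(1+o(1))\,\lambda/\pi.$$

Define $W_r=\sum_{s=1}^r\alpha_{r-s}Z_s$. The square of $(1-z)^{-1/2}$ is $\sum_kz^k$, so $Z_1+\dots+Z_i=\sum_{r=1}^i\alpha_{i-r}W_r$. Put $M^*=\max_i|Z_1+\dots+Z_i|$. The Cauchy–Schwarz inequality gives

$$\mathbb E(M^*)^2\le\Gamma\sum_{r=1}^{n_1}\mathbb EW_r^2\le(\sigma^2+o(1))\,\Gamma^2n_1p\le(1+o(1))\,n\nu^2 .$$

If $b<\sqrt h$, then $M_j\le M^*$. If $b\ge\sqrt h$, compare each period with the end of its interval. Since $X_t\ge-\mu_+$, we get $M_j\le M^*+\mu_+p$. In this case $p=O(h^{-1/2})=o(\lambda\sqrt n)$, and Minkowski's inequality finishes the proof. □

### 3.2. Reformulation by Blocks

Let $|\delta|=O(\lambda\sqrt h)$. Then $0<\mu_t+\delta<C$, so the plan (3) is binary. With $e_t=C\lceil G_t/C\rceil-G_t\in[0,C)$, we have

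$$Cy_t=\mu_t+\delta+e_t-e_{t-1}. \tag{6}$$

Suppose that a *reserve* $a_j\in[0,\bar a]$ is chosen from the demand visible in the first period of block $j$, where $\bar a=O(\lambda/\sqrt h)$ is deterministic. Set $z_0=0$. For $t$ in block $j$, define the inventory target

$$z_t=\max\{a_j,P_t\}-X(t_{j-1},t)+(t-t_{j-1})\delta+n|\delta|+e_t+h^{-1/2}.$$

The *reserve policy* is

$$x_t=\min\{Cy_t,\ (z_t-I_{t-1}+D_t)^+\},\qquad L_t=\big(\min\{z_t,0\}-I_{t-1}-x_t+D_t\big)^+ .$$

In addition, any backlog left in period $T$ is canceled. This policy satisfies (1) and has look-ahead $w$.

PROPOSITION 1. *Under (4), the expected cost of the plan (3) with the reserve policy is at most*

$$\kappa\sum_t\mu_t+\kappa\delta T+\mathbb E\Psi+o(T\lambda\sqrt h),$$

*where*

$$\Psi=\sum_{j=1}^N\big[hna_j+\ell(M_j-a_j)^+\big]+\ell\sum_{j=1}^{N-1}\big(a_{j+1}-\max\{a_j,M_j\}-n\delta\big)^+ .$$

PROOF. The setup cost is at most $\kappa G_T+c$. We bound the other three costs in turn. In this proof, $I_T$ and $L_T$ are taken before the final cancellation.

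*Backlog.* The policy ensures $I_t\ge\min\{z_t,0\}$. If $b\ge\sqrt h$, every period is inspected, so $z_t\ge0$ and no backlog occurs.

Otherwise, let $s$ be the last inspected period of the block up to $t$, or $t_{j-1}$ if there is none. Then $z_t\ge h^{-1/2}-X(s,t)$ and $t-s<p$. By (5), $\mathbb EI_t^-=O(p\sqrt h)$. Since $bp\le2$ and $p\le T$, backlogging and the final cancellation together cost $O(T\sqrt h)$.

*Lost sales.* Put $g_t=z_t-z_{t-1}-Cy_t+D_t$ and $\Delta_t=(z_t-I_t)^+$. We claim that

$$L_t+\Delta_t\le\Delta_{t-1}+g_t^+. \tag{7}$$

If $x_t<Cy_t$, then $I_{t-1}+x_t-D_t\ge z_t$, so $L_t=\Delta_t=0$. If $x_t=Cy_t$, then

$$L_t+z_t-I_t=z_{t-1}-I_{t-1}+g_t.$$

This gives (7) when $L_t=0$. When $L_t>0$, we have $I_t\le z_t$, and (7) follows again. Summing (7) yields $\sum_tL_t\le\sum_tg_t^+$.

By (6), if $t$ is in block $j$ and is not its first period, then

$$g_t=\max\{a_j,P_t\}-\max\{a_j,P_{t-1}\}\ge0. \tag{8}$$

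If $t$ is the first period of block $j+1$, where $j\ge1$, then

$$g_t=(P_t-a_{j+1})^++\big(a_{j+1}-\max\{a_j,M_j\}-n\delta\big)+X(t_{j-1},t_j).$$

Finally, $g_1=(P_1-a_1)^++O(\lambda/\sqrt h)$. Within block $j$, the terms involving $P$ add up to $(M_j-a_j)^+$. Thus the expected lost-sale cost exceeds the expectation of the terms of $\Psi$ containing $\ell$ by at most

$$O(\lambda/\sqrt h)+O(N\sqrt n)=O(\lambda/\sqrt h)+O(T\sqrt{h\lambda})=o(T\lambda\sqrt h).$$

*Holding.* If $x_t>0$ or $L_t>0$, then $I_t\le z_t$. Hence $I_t\le\max\{z_t,I_{t-1}-D_t\}$, and by induction

$$I_t\le\max_{0\le k\le t}\{z_k-D(k,t)\}.$$

By (8), the expression $z_k-D(k,t)$ is nondecreasing in $k$ within each block. Therefore

$$I_t^+\le z_t^++\max_{j:\,t_j<t}\big(z_{t_j}-D(t_j,t)\big)^+. \tag{9}$$

For $t$ in block $j$, Lemma 1 and (4) give

$$\mathbb Ez_t^+\le\mathbb Ea_j+O(\sqrt{\lambda/h}),\qquad \mathbb Ez_t^2=O(\lambda^2/h),\qquad z_t\le\mu_+n+o(n)\le Cn .$$

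The last bound is deterministic and uses $X_s\ge-\mu_+$.

Let $n_2=\lceil2Cn/\mu_-\rceil$. The terms in (9) with $t-t_j\ge n_2$ are all bounded by the single quantity

$$\big(Cn-D(t-n_2,t)\big)^+\le\big(-X(t-n_2,t)-Cn\big)^+,$$

whose expectation is $O(1)$ by (5). A term with $t-t_j<n_2$ has expectation at most

$$\frac{\mathbb E\big(z_{t_j}-X(t_j,t)\big)^2}{4\mu_-(t-t_j)}=O\Big(\frac{\lambda^2}{h(t-t_j)}\Big).$$

These bounds sum over $j$ and $t$ to $O(T\lambda^3\ln(1/h))$. Consequently, the expected holding cost is at most

$$hn\sum_j\mathbb Ea_j+O(T\sqrt{h\lambda})+O(Th\ln^4(1/h)).$$

Both error terms are $o(T\lambda\sqrt h)$. □

### 3.3. Choice of the Reserves

Cases I and III use the same elementary bound.

LEMMA 2. *Let $d>0$, $0<\tau'\le1$ and $\bar a=\tau'\ell d/h$. For every $M\ge0$,*

$$\frac{h}{2d}\min\{M,\bar a\}^2+\ell(M-\bar a)^+\le\frac{hM^2}{2d\,\tau'(2-\tau')}.$$

PROOF. For $M\le\bar a$, use $\tau'(2-\tau')\le1$. For $M>\bar a$, the left side equals $\ell\big(M-\bar a(1-\tau'/2)\big)$, and (5) gives the claim. □

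PROPOSITION 2. *With $\delta$ from Table 1, there are reserves for which $\kappa\delta T+\mathbb E\Psi\le(1+o(1))\,T\nu\sqrt{Jh}$ under (4).*

PROOF. By Lemma 1, $\sum_j\mathbb EM_j^2\le(1+o(1))T\nu^2$.

*Case I.* Here $\tau>0$. Let $k=\lfloor\min\{w,\ell/h\}/n\rfloor$, $\tau'=hkn/\ell$ and $\bar a=kn\delta$. Then $\tau'\le1$, and $\tau'\to\tau$ because $hn\to0$. With $M_j=0$ for $j>N$, set

$$a_j=\max_{i\ge0}\big(\min\{M_{j+i},\bar a\}-in\delta\big)^+ .$$

Only terms with $i<k$ can be positive, so $a_j$ is known in the first period of block $j$.

We have $a_{j+1}\le a_j+n\delta$, so the second sum in $\Psi$ vanishes. Also $(M_j-a_j)^+\le(M_j-\bar a)^+$. Bounding the maximum by a sum, and that sum by its first term plus an integral, gives

$$n\sum_ja_j\le\sum_j\Big[nM_j+\frac{\min\{M_j,\bar a\}^2}{2\delta}\Big].$$

Since $hn\sum_j\mathbb EM_j=O(T\sqrt{h\lambda})$, Lemma 2 with $d=\delta$ yields

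$$\kappa\delta+\frac{\mathbb E\Psi}T\le(1+o(1))\Big[\kappa\delta+\frac{h\nu^2}{2\delta\tau(2-\tau)}\Big].$$

The bracket equals $\nu\sqrt{Jh}$.

*Case II.* Set $a_j=\bar a=\frac\nu2\sqrt{\ell/h}$ for all $j$. The second sum in $\Psi$ again vanishes. By (5),

$$\frac{\mathbb E\Psi}T\le(1+o(1))\Big[h\bar a+\frac{\ell\nu^2}{4\bar a}\Big]=(1+o(1))\,\nu\sqrt{\ell h}.$$

*Case III.* Put $d=-\delta$ and $\bar a=\ell d/h$. Starting from $a_1=0$, set

$$a_j'=\min\{\max\{a_j,M_j\},\bar a\},\qquad a_{j+1}=(a_j'-nd)^+ .$$

Since $a_{j+1}+nd\ge a_j'$ and $\max\{a_j,M_j\}=a_j'+(M_j-\bar a)^+$, we have

$$(M_j-a_j)^++\big(a_{j+1}-\max\{a_j,M_j\}+nd\big)^+\le a_{j+1}-a_j+nd+(M_j-\bar a)^+ .$$

Moreover, $a_j=\max_{i<j}\big(\min\{M_i,\bar a\}-(j-i)nd\big)^+$ for $j\ge2$. It follows that $n\sum_ja_j\le\sum_j\min\{M_j,\bar a\}^2/(2d)$.

Telescoping and applying Lemma 2 with $\tau'=1$ gives

$$\Psi\le\ell\bar a+\ell Nnd+\frac h{2d}\sum_jM_j^2.$$

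As $\bar a=o(Td)$, we obtain

$$\kappa\delta+\frac{\mathbb E\Psi}T\le(1+o(1))\Big[(\ell-\kappa)d+\frac{h\nu^2}{2d}\Big].$$

The bracket equals $\nu\sqrt{2(\ell-\kappa)h}$. □

Propositions 1 and 2 prove the upper bound in Theorem 1.

## 4. A Worst-Case Distribution

We now construct one distribution under which every plan and policy pay at least the safety cost (2). Section 4.1 reduces this task to finding suitable random prices. Section 4.2 constructs the prices, and section 4.3 constructs the demand.

### 4.1. A Bound from Random Prices

LEMMA 3. *Let $D$ be a nonnegative demand vector with mean $\mu$. Suppose that random variables $u_1,\dots,u_T$ satisfy:*

*(i) $0\le u_t\le\ell$, $\mathbb Eu_t=\kappa$ and $u_{t+1}-u_t\ge-b$;*

*(ii) $\mathbb E[u_{t+1}-u_t\mid D_1,\dots,D_{\min\{t+w,T\}}]\le h$.*

*Then every plan and every policy with look-ahead $w$ have expected cost at least $\kappa\sum_t\mu_t+\sum_t\mathbb E[u_t(D_t-\mu_t)]$.*

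PROOF. By (1) and summation by parts,

$$\sum_tu_t(D_t-Cy_t)\le\sum_tu_t(D_t-x_t)=\sum_tu_tL_t+\sum_{t<T}I_t(u_{t+1}-u_t)-u_TI_T .$$

The last term is nonpositive. By (i), we have $u_tL_t\le\ell L_t$ and $-I_t^-(u_{t+1}-u_t)\le bI_t^-$.

The variable $I_t^+$ is at most $Ct$ and is a function of the demand visible in period $t$. So (ii) gives $\mathbb E[I_t^+(u_{t+1}-u_t)]\le h\,\mathbb EI_t^+$. Take expectations and use $Cy_t\,\mathbb Eu_t=cy_t$. □

### 4.2. The Price Process

Keep $n$ as in section 3, and let $K=\lfloor\ell/h\rfloor$ and $p'=\lceil\ell/\beta\rceil$. Note that $n+p'=o(K)$. For $1\le k\le K$, the process of *type $k$* repeats the following three phases.

1. *Waiting.* The price is zero. After each waiting period, this phase ends independently with probability $1/(K-k+1)$.
2. *Warning.* Over $k$ periods, the price takes the values $(K-k+1)h,\dots,Kh$.
3. *Active.* An index $\theta$ is drawn uniformly from $\{1,\dots,n\}$, independently of everything else. The phase lasts $n+p'$ periods. In its $s$th period, the price is $Kh$ if $s\le\theta$, and $Kh\,(1-(s-\theta)/p')^+$ otherwise.

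The phase and the position within it, with all waiting periods counted as one state, form a finite irreducible Markov chain. We run this chain in its stationary distribution over $\mathbb Z$. For every type, active phases start at rate

$$\rho=\frac1{K+1+n+p'}\sim\frac h\ell .$$

The mean price $\bar u_k$ lies in $(0,\ell)$ and increases with $k$. Summing the prices over a cycle gives

$$\bar u_k=\frac\ell2\big[1-(1-k/K)^2\big]+o(1).$$

Now fix $k=\min\{K,w+1\}$, so that $k/K\to\tau$. Consider four processes: the constant $0$, type $k$, type $K$, and the constant $\ell$. Their means satisfy $0<\bar u_k\le\bar u_K<\ell$.

Let $u$ be a mixture of two consecutive processes in this list, weighted so that its mean is exactly $\kappa$. One process is drawn once and used throughout. The probability of drawing a nonconstant process is

$$q=\min\Big\{\frac\kappa{\bar u_k},\ 1,\ \frac{\ell-\kappa}{\ell-\bar u_K}\Big\}\longrightarrow\frac J\ell . \tag{10}$$

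The price falls by at most $\beta\le b$ per period, so $u$ satisfies condition (i) of Lemma 3.

### 4.3. The Demand Process

Fix $\sigma_1\in(0,\sigma)$, and put

$$m=\lfloor n\beta/\lambda\rfloor,\qquad A=\frac{\sigma_1}{n\sqrt{q\rho}} .$$

Then $m\to\infty$, $m/n\to0$ and $\ln m\sim\lambda$. If $t$ is the $s$th period of an active phase and $s\le n$, set

$$\xi_t=2A\sum_{r=1}^m\sin\frac{2\pi r(\theta-s)}n .$$

In all other periods, set $\xi_t=0$. Thus $\xi$ has a surge just before the price falls and a slump just after. The pair $(u,\xi)$ is stationary, and

$$|\xi_t|\le2Am=O\big(\beta/(\lambda\sqrt h)\big)=O(1/\lambda). \tag{11}$$

LEMMA 4. *For small $h$, there is a mean-zero sequence $Y$, independent of the construction above, such that the distribution of $D_t=\mu_t+\xi_t+Y_t$ $(1\le t\le T)$ belongs to $\mathcal D$.*

PROOF. Condition on the selected process and the positions of its phases. The values of $\xi$ in different active phases are then independent and have mean zero. Within one active phase, since $m<n/2$, positions $s,s'\le n$ have covariance

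$$A^2\sum_{1\le|r|\le m}e^{2\pi\mathrm ir(s-s')/n}.$$

Active phases start at overall rate $q\rho$. Hence the spectral density of $\xi$ is

$$S_\xi(\omega)=q\rho A^2\sum_{1\le|r|\le m}\Big|\sum_{s=1}^ne^{\mathrm is(\omega-2\pi r/n)}\Big|^2 .$$

By Parseval's identity, the same sum over all residues $r$ modulo $n$ equals $n^2$. Thus $S_\xi\le\sigma_1^2$ everywhere.

Choose $\varepsilon\in(0,\pi)$ so that $S>\sigma_1^2$ on $[-\varepsilon,\varepsilon]$. For $\varepsilon\le|\omega|\le\pi$ and small $h$, each inner sum has modulus at most $1/\sin(\varepsilon/4)$. On this range, $S_\xi=O(m/n^2)$ tends to zero uniformly. Since $S$ is continuous and positive, $S_\xi<S$ everywhere for small $h$.

For $\mathcal D_1$, take $Y=0$. The covariance is then at most $\Sigma$, and (11) gives $D\ge0$.

For $\mathcal D_2$, let $v=\frac1{2\pi}\int_{-\pi}^\pi(S-S_\xi)\in(0,\gamma_0]$. Draw $\Omega$ with density $(S-S_\xi)/(2\pi v)$ on $[-\pi,\pi]$, and independently draw $\Theta$ uniformly on $[0,2\pi]$. Set

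$$Y_t=\sqrt{2v}\,\cos(\Omega t+\Theta).$$

This sequence has mean zero and spectral density $S-S_\xi$, so $\mathrm{Cov}(D)=\Sigma$. Also $D_t\ge\mu_--\sqrt{2\gamma_0}-o(1)>0$. □

LEMMA 5. *This pair $(u,D)$ satisfies condition (ii) of Lemma 3, and*

$$\mathbb E[u_t(D_t-\mu_t)]=(1+o(1))\,\frac{\sigma_1\lambda}\pi\sqrt{Jh}.$$

PROOF. Let $E$ be the event that a process of type $k<K$ was drawn and that $t$ is a waiting period. Outside $E$, we have $u_{t+1}-u_t\le h$ on every path.

On $E$, we have $k=w+1$, and no active phase can begin before period $t+k+1$. The demand visible at $t$ is therefore determined by $Y$ and the history of the construction up to $t$. Given these, $u_t=0$, while $u_{t+1}$ equals $(K-k+1)h$ with probability $1/(K-k+1)$ and is zero otherwise. The expected increase is $h$, which proves (ii).

Since $Y$ is independent of $u$, it remains to compute $\mathbb E[u_t\xi_t]$. By stationarity, this is $q\rho$ times the expected sum of $u\xi$ over one active phase. The positions $s\le\theta$ contribute

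$$2KhA\sum_{r=1}^m\sum_{i=0}^{n-1}\Big(1-\frac in\Big)\sin\frac{2\pi ri}n=KhA\sum_{r=1}^m\cot\frac{\pi r}n=(1+o(1))\,\frac{\ell An\lambda}\pi .$$

Here we used $\Pr(\theta>i)=1-i/n$ and the identity $\sum_{i=0}^{n-1}i\sin(2\pi ri/n)=-\frac n2\cot(\pi r/n)$.

The later positions contribute at most $2\ell p'Am=O(An/\lambda)$ in absolute value. Therefore

$$\mathbb E[u_t\xi_t]=(1+o(1))\,\frac{\sigma_1\lambda}\pi\,\ell\sqrt{q\rho}.$$

By (10), $\ell^2q\rho\sim Jh$. □

PROOF OF THEOREM 1. Lemmas 3–5 give $\liminf R/(\nu\sqrt{Jh})\ge\sigma_1/\sigma$. Let $\sigma_1$ increase to $\sigma$. Propositions 1 and 2 give the matching upper bound. □

The proofs have three further consequences.

REMARK 1. The upper bound uses only (4). Theorem 1 therefore also holds when the mean ranges over the ellipsoid of Zhang et al. (2016) and the second-moment matrix about $\mu$ is bounded by $\Sigma$. This is a set of the form proposed by Delage and Ye (2010), with support $\mathbb R_+^T$.

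REMARK 2. Suppose that $\mathcal D=\mathcal D_1$ and that $\Sigma$ is any matrix with eigenvalues in a fixed interval $[\sigma_-^2,\sigma_+^2]\subset(0,\infty)$. Lemma 1 then holds with $\sigma_+$ in place of $\sigma$. The construction with $\sigma_1=\sigma_-$ has covariance at most $\sigma_-^2\,\mathrm{Id}\preceq\Sigma$. So, without stationarity of $\Sigma$, the safety cost lies asymptotically between the values of (2) for $\sigma_-$ and $\sigma_+$.

REMARK 3. The factor $\lambda$ is present even when $\Sigma$ is diagonal, but it disappears for independent demands. To see this, repeat the proof of Proposition 1 with $n=\lceil1/h\rceil$, $\delta=0$, $a_j=0$ and every period inspected. Doob's inequality gives $\mathbb EM_j^2\le4\gamma_0n$, and the safety cost is $O(\sqrt h)$. Knowing only that demands are uncorrelated thus raises the safety cost by an unbounded factor.

## 5. Conclusion

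With a capacity, the covariance constraint in distributionally robust LS affects the cost directly. For stationary costs and covariances, a small holding cost and a long horizon, we have determined this effect to leading order for every length of look-ahead. The worst-case distribution places brief surges and slumps in demand, and a reserve policy protects against them at the matching cost.

The result is asymptotic. Because $\lambda$ grows only logarithmically, lower-order terms can matter at practical parameter values, and finding the next term would be useful. The theorem also leaves open a bounded ratio $b/h$, backlogging without a lost-sale option, time-varying costs and positive lead times.
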